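# A GAP IN THE UNIFORMITY INSPIRED BANDWIDTHS OF THE KERNEL DISTRIBUTION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Youndjé proposed to simulate $N$ uniform samples, to compute for each one the bandwidth that brings the leave-one-out transforms of $n$ observations closest to it, and to combine the results. We ask which values these bandwidths can take. Consider the Mallows distance, a bounded, symmetric, compactly supported probability kernel, a density with a bounded continuous derivative, and $\log N=o(n^{1/3})$. With probability tending to one, each bandwidth is then either below $n^{-3/2}$ or above $(1-o(1))h_*$, for an explicit $h_*$ of order $n^{-1/3}$. For the uniform kernel, $h_*$ is asymptotically the minimizer of the Cramér–von Mises risk. For the Epanechnikov kernel it is $(11/12)^{1/3}$ times this minimizer. The smallest bandwidth above the gap is equivalent to $h_*$ if and only if $N/n^{1/6}\to\infty$. In contrast, as $N\to\infty$, the proposed mean and median rules lose to the empirical distribution function at first order. If the derivative also has bounded variation and the pilot is $O_P(n^{-1/3})$, the proposed fixed point rule reaches $h_*$ when $\log N\gg n^{1/6}$ and fails when $\log N\ll n^{1/6}$. The gap also exists for Pareto densities, where its edge moves to the optimal order $n^{-1/2}$.

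2020 Mathematics Subject Classification: 62G05, 62G20.

Keywords and phrases: kernel estimation, bandwidth selection, distribution function, spacings, small ball probabilities.

## 1. Introduction

Smoothing the empirical distribution function $F_n$ is an old idea, which goes back at least to Nadaraya [9]. Let $X,X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$. For a kernel $K$ with distribution function $H$, put

$$F_h(x)=\frac1n\sum_{i=1}^nH\Big(\frac{x-X_i}{h}\Big),\qquad M(h)=E\int(F_h-F)^2\,dF .$$

The value $h=0$ corresponds to $F_n$, and $M(0)=1/(6n)$. For smooth densities, the minimizer $h_{\rm opt}$ of $M$ has order $n^{-1/3}$ and the gain $M(0)-M(h_{\rm opt})$ has order $n^{-4/3}$; see Reiss [12] and Swanepoel [14]. One can estimate the optimal bandwidth by cross-validation (Bowman et al. [3]) or by plug-in (Altman and Léger [1], Tenreiro [15]).

Other methods use the uniformity of $F(X)$. The criterion of Sarda [13] in effect compares the leave-one-out values $F_h^{-i}(X_i)$ with the uniform law, and Altman and Léger [1] showed that it fails. Oryshchenko [10] compares them with the marginal of the uniform law on a permutohedron and, subject to a conjecture, finds the order $n^{-1/4}$. Youndjé [16] compares them with $N$ simulated uniform samples. He reports that many samples give very small bandwidths, discards the extreme ones, and offers three ways of combining the others.

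The optimality theorem of [16] compares expected criteria up to an error $o(1/n)$. This precision does not resolve the gain from smoothing, so the theorem does not locate the bandwidths. To our knowledge, nobody has asked where they lie, or how the answer depends on $N$.

We answer this question for the Mallows distance, under the conditions of Section 2. The $N$ bandwidths avoid an interval, and the upper end of that interval is an explicit multiple of $h_{\rm opt}$. For smooth densities the multiple depends only on the kernel, and it equals one for the uniform kernel. Thus the simulated samples do identify the optimal bandwidth, through the *minimum* of the retained values. No pilot, derivative estimate or moment condition is needed.

Section 2 gives a uniform expansion of the criteria. Section 3 treats the gap and the minimum rule. Section 4 treats the three methods of [16]. The proofs are in the Appendix.

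## 2. The Matching Criteria and Their Fundamental Expansion

Write $b_h=EF_h-F$ and $\beta(h)=\int b_h^2\,dF$. We use the following conditions.

(A.1) $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$.

(A.2) $f$ is bounded and $\sigma^2=\operatorname{Var}f^2(X)>0$.

(A.3) For some $p\in[3,4]$ and $a>0$, we have $\beta(h)\sim ah^p$ as $h\to0$ and $E(f(X+t)-f(X))^2=O(|t|^{p-2})$ as $t\to0$.

(A.4) $N=N_n\ge1$ and $\log N=o(n^{1/3})$.

(A.5) $f$ is continuously differentiable, and $f$ and $f'$ are bounded.

Set $\bar H=1-H$ and

$$\mu_2=\int u^2K(u)\,du,\qquad \psi=\int H\bar H,\qquad \chi=2\int_0^1\bar H^2,\qquad \theta=\int f^2 .$$

Condition (A.5) is the smoothness assumption of [16]. It implies (A.2), and by Taylor's formula it implies (A.3) with

$$p=4,\qquad a=\mu_2^2J/4,\qquad J=\int f'^2\,dF>0 .$$

A Pareto density on $[1,\infty[$, with any tail index, satisfies (A.2) and (A.3) with $p=3$. Indeed, $b_h(1+th)=hf(1+)\int_t^1\bar H+O(h^2)$ for $0\le t\le1$, and $b_h=O(h^2)$ on the rest of the support.

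For $k\le N$, let $U_{k,(1)}<\dots<U_{k,(n)}$ be the order statistics of a uniform sample on $]0,1[$. These samples are independent of each other and of the data. With weight function one, the squared Mallows criterion of [16], multiplied by $n$, is

$$D_k(h)=\sum_{i=1}^n\big(P_i(h)-U_{k,(i)}\big)^2,\qquad P_i(h)=\frac1{n-1}\sum_{j\ne i}H\Big(\frac{X_{(i)}-X_{(j)}}h\Big).$$

It extends continuously to $[0,\infty]$, with $P_i(0)=(i-1)/(n-1)$. Let $h_k$ be its smallest minimizer.

To leading order, $D_k(h)-D_k(0)$ depends on the $k$th sample through one number only, namely

$$Z_k=\sqrt n\sum_{l=1}^{n-1}f^2(X_{(l)})\,\xi_{k,l},\qquad \xi_{k,l}=\frac1{n-1}-\big(U_{k,(l+1)}-U_{k,(l)}\big).$$

Define

$$\Lambda(h)=anh^p+\chi\theta h,\qquad h_*=\Big(\frac{\chi\theta}{(p-2)an}\Big)^{1/(p-1)}. \tag{1}$$

We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Under* (A.1)–(A.4), *the following hold.*

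(i) *Uniformly in $k\le N$ and $n^{-3/2}\le h\le n^{-1/6}$,*

$$D_k(h)-D_k(0)=(1+o_P(1))\Lambda(h)-\tfrac12\mu_2\sqrt n\,h^2Z_k .$$

(ii) *Uniformly in $k\le N$ and $h\le n^{-3/2}$, we have $D_k(h)-D_k(0)=o_P(h_*)$.*

(iii) *W.h.p., $D_k(h)>D_k(0)$ for all $k\le N$ and all $h\ge n^{-1/6}$.*

## 3. The Gap and the Minimum Bandwidth Method

### 3.1. The censoring bounds

We recall the two bounds of [16]. The lower bound $\delta^*$ is the smaller of the mean and the median of the numbers

$$\min\big(X_{(i+1)}-X_{(i)},\,X_{(i)}-X_{(i-1)}\big),\qquad 2\le i\le n-1. \tag{2}$$

The upper bound is $\Delta^*=\inf\{h>0:\nu_h\ge t_\alpha\}$, where $t_\alpha$ is the standard normal quantile of order $\alpha=0.95$ and

$$\nu_h=2\sqrt n\,\Big(\tfrac1n\#\{i:\tfrac14\le P_i(h)\le\tfrac34\}-\tfrac12\Big).$$

Sample $k$ is *retained* if $\delta^*<h_k<\Delta^*$. We introduce the selector

$$\check h=\min\{h_k:h_k>\delta^*\}.$$

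It is the smallest retained bandwidth whenever there is one. Throughout, a selector with no sample to work with is set to $+\infty$.

### 3.2. Location of the gap

Put

$$\lambda_n=\frac{\mu_2\sqrt n\,h_*}{2\chi\theta},\qquad y_k=\lambda_nZ_k,\qquad q(x)=\frac1x+\frac{x^{p-2}}{p-2},\qquad Y(x)=q(x)+\frac{xq'(x)}2 .$$

At $h=xh_*$, the leading term in Theorem 1(i) is

$$\chi\theta h_*\,x^2\big(q(x)-y_k\big). \tag{3}$$

The function $q$ has its unique minimum at $1$. If $y_k<q(1)$, then (3) is positive for every $x>0$. If $y_k>q(1)$, then (3) has a negative minimum, at which $Y(x)=y_k>q(x)$, and this forces $x>1$. So the minimizer jumps from $0$ to $h_*$ as $y_k$ crosses $q(1)$.

The function $Y$ increases from $q(1)$ to $\infty$ on $[1,\infty[$. We denote its inverse there by $m$, and put $m(y)=1$ for $y\le q(1)$.

**Theorem 2.** *Assume* (A.1)–(A.4).

(i) *For each $\varepsilon\in\,]0,1[$, w.h.p. the interval $[n^{-3/2},(1-\varepsilon)h_*]$ contains $\delta^*$ and none of $h_1,\dots,h_N$.*

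(ii) *If $p>3$ and $N/(\sigma\lambda_n)\to\ell\in[0,\infty]$, then for every $x>1$,*

$$P(\check h>xh_*)\to\exp\Big(-\frac{\ell\,(Y(x)-Y(1))}{\sqrt{2\pi}}\Big).$$

(iii) *$\check h/h_*\to1$ in probability if and only if $N/(\sqrt n\,h_*)\to\infty$.*

The condition in (iii) reads $N/n^{1/6}\to\infty$ when $p=4$, and $N\to\infty$ when $p=3$.

### 3.3. Efficiency of the edge

We measure a bandwidth by the share of the possible gain that it secures:

$$\operatorname{eff}(h)=\frac{M(0)-M(h)}{M(0)-M(h_{\rm opt})}.$$

For a random bandwidth, the deterministic function $M$ is evaluated at that bandwidth.

**Corollary 1.** *Assume* (A.1)–(A.4). *If $N/(\sqrt n\,h_*)\to\infty$, then in probability*

$$\frac{\check h}{h_{\rm opt}}\to\kappa=\Big(\frac{p\chi}{(p-2)\psi}\Big)^{1/(p-1)},\qquad \operatorname{eff}(\check h)\to\frac{p\kappa-\kappa^p}{p-1}.$$

*Moreover, any selector $\hat h$ with $\hat h/h_*\to\infty$ in probability has $\operatorname{eff}(\hat h)\to-\infty$ in probability.*

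The uniform kernel has $(\chi,\psi)=(1/6,1/3)$. The Epanechnikov kernel, used in [16], has $(\chi,\psi)=(33/280,9/35)$. Table 1 covers the two distributions studied there.

**Table 1.** Limits in Corollary 1

| Kernel | Density | $\kappa$ | Efficiency |
|---|---|---|---|
| Uniform | Normal, or any satisfying (A.5) | $1$ | $1$ |
| Epanechnikov | Normal, or any satisfying (A.5) | $(11/12)^{1/3}$ | $0.998$ |
| Uniform | Pareto | $(3/2)^{1/2}$ | $0.919$ |
| Epanechnikov | Pareto | $(11/8)^{1/2}$ | $0.953$ |

The rule does not use $p$, yet it passes from the order $n^{-1/3}$ to the order $n^{-1/2}$ in the Pareto case. This includes tail indices at most $1/2$, for which the unweighted integrated squared error is infinite, as noted in [16].

The edge can also be found without simulation. By (8) below, the minimizer of $h^{-2}\sum_i(P_i(h)-P_i(0))^2$ over $[n^{-3/2},n^{-1/6}]$ is $h_*(1+o_P(1))$. Up to normalization, the sum is Sarda's criterion with $(i-1)/(n-1)$ in place of $i/n$. Dividing a residual by a power of the regularization parameter is familiar in inverse problems; see Hanke and Raus [7].

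## 4. The Three Original Methods

### 4.1. The average or median bandwidth method

This method returns the mean or the median of the retained bandwidths. Under (A.5), put

$$d=f'(F^{-1}(1/4))-f'(F^{-1}(3/4)).$$

Let $\bar z=t_\alpha J/(\sigma d)$ if $d>0$, and $\bar z=\infty$ otherwise. Let $\zeta$ be a standard normal variable conditioned to lie in $]0,\bar z[$.

**Theorem 3.** *Assume* (A.1), (A.4), (A.5) *and $N\to\infty$. Let $\hat h$ be the mean (respectively, the median) of the retained bandwidths, and let $s$ be the mean (respectively, the median) of $\sqrt\zeta$. Then in probability*

$$n^{1/4}\hat h\to s\sqrt{\frac{\sigma}{\mu_2J}},\qquad nM(\hat h)\to\frac16+\frac{s^4\sigma^2}{4J}>\frac16 .$$

*The second limit is also a lower bound for $\liminf nE\int(F_{\hat h}-F)^2dF$.*

For normal data and the median, $\bar z\approx2.19$ and $s^4\approx0.425$. The limit exceeds that of $F_n$ by about 6%, whatever the kernel.

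### 4.2. The one step and fixed point pilot bandwidth methods

Start from a pilot $\hat h_0$. Given $\hat h_{j-1}$, choose a retained index $k_j$ minimizing $D_k(\hat h_{j-1})$, and set $\hat h_j=h_{k_j}$. The one step method returns $\hat h_1$. The numbers $u_j=D_{k_j}(\hat h_j)$ satisfy

$$u_{j+1}\le\min_{k\text{ retained}}D_k(\hat h_j)\le u_j\qquad(j\ge1). \tag{4}$$

The fixed point method returns $\hat h_{\rm fp}=\hat h_j$ for the first $j\ge1$ with $u_{j+1}=u_j$.

**Theorem 4.** *Assume* (A.1), (A.4) *and* (A.5), *and suppose that $f'$ has bounded variation. Let the pilot be any random bandwidth with $\hat h_0=O_P(n^{-1/3})$.*

(i) *If $n^{-1/6}\log N\to\infty$, then in probability*

$$\frac{\hat h_1}{h_*}-m\Big(\frac{\hat h_0^2}{h_*^2}\Big)\to0,\qquad\frac{\hat h_{\rm fp}}{h_*}\to1 .$$

(ii) *If $n^{-1/6}\log N\to0$, then $\hat h_1/h_*$ and $\hat h_{\rm fp}/h_*$ tend to infinity in probability.*

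So the fixed point method can forget its pilot and find the edge. The threshold $n^{1/6}$, which the minimum rule requires of $N$, is here required of $\log N$.

Theorem 4 does not cover the critical case $\log N\asymp n^{1/6}$. Nor does it cover pilots of larger order, such as the average bandwidth used as pilot in the simulations of [16]. Under (A.5) with $N=o(n^{1/6})$, however, Theorem 2(ii) gives the conclusion of (ii) for every pilot. All our results are asymptotic. We make no claim about small samples or about the $L^1$ methods of [16].

## A. Proofs

We put $L=1+\log N$. The letters $c,C$ denote positive constants independent of $n$, and $\|\cdot\|$ is the Euclidean norm.

### A.1. Proof of Theorem 1

Define vectors $R(h)$ and $e_k$ by $R_i(h)=P_i(h)-P_i(0)$ and $e_{k,i}=U_{k,(i)}-P_i(0)$. Then

$$D_k(h)-D_k(0)=\|R(h)\|^2-2\langle R(h),e_k\rangle. \tag{5}$$

By the inequality of Dvoretzky et al. [6], $P(\|e_k\|>1+t)\le Ce^{-2t^2}$. Hence $\max_k\|e_k\|=O_P(\sqrt L)$.

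Let $\gamma_v(t)=-\operatorname{sgn}(t)\mathbb 1_{\{|t|<v\}}$. We have

$$R_i(h)=\frac1{n-1}\sum_{j\ne i}g_h(X_{(i)}-X_{(j)}),\qquad g_h(t)=-\operatorname{sgn}(t)\bar H\Big(\frac{|t|}h\Big)=\int_0^1K(u)\gamma_{uh}(t)\,du. \tag{6}$$

Since $g_h$ is odd, the partial sums of $R(h)$ are

$$Q_l(h)=\sum_{i\le l}R_i(h)=\frac1{n-1}\sum_{i\le l<j}\bar H\Big(\frac{X_{(j)}-X_{(i)}}h\Big).$$

They are nondecreasing in $h$, and $Q_n=0$. Their nonnegativity is essentially the permutohedron property observed in [10]. Summation by parts gives

$$\langle R(h),e_k\rangle=\sum_{l=1}^{n-1}Q_l(h)\,\xi_{k,l}. \tag{7}$$

Put $\varrho(v)=(v/n^2+v^3+nv^{p+2})^{1/2}$. We need two lemmas, both valid under (A.1)–(A.3) for $0<\eta\le1$.

**Lemma 1.** $E\sup_{\eta/2\le h\le\eta}\big|\,\|R(h)\|^2-E\|R(h)\|^2\big|\le C\varrho(\eta)$.

**Lemma 2.** *We have*

$$E\sum_{l<n}\big|Q_l(\eta)-\tfrac14\mu_2n\eta^2f^2(X_{(l)})\big|\le Cn^{3/2}\varrho(\eta).$$

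*Moreover, there are events $\mathcal E_n$, not depending on $\eta$, such that $P(\mathcal E_n)\to1$ and*

$$E\Big[\mathbb 1_{\mathcal E_n}\max_k\sup_{\eta/2\le h\le\eta}\big|\langle R(h),e_k\rangle-\tfrac14\mu_2\sqrt n\,h^2Z_k\big|\Big]\le C\Big(\sqrt L\,\varrho(\eta)+L\eta^2+\frac{L\log^2n}{n^2}\Big).$$

(i) The density of $X_1-X_2$ is bounded and continuous, and equals $\theta$ at zero. Therefore, uniformly in $0<h\le n^{-1/6}$,

$$E\|R(h)\|^2=\frac n{n-1}Eg_h^2(X_1-X_2)+\frac{n(n-2)}{n-1}\beta(h)=(1+o(1))\Lambda(h).$$

For $\eta=xh_*$ we have $\Lambda(\eta/2)\asymp\Lambda(\eta)\asymp\eta(1+x^{p-1})$, so that

$$\frac{\varrho(\eta)}{\Lambda(\eta)}\le\frac C{n\sqrt\eta}+C\Big(\frac{h_*x}{1+x^{p-1}}\Big)^{1/2},\qquad\frac{\eta^2}{\Lambda(\eta)}\le\frac{Ch_*x}{1+x^{p-1}} .$$

Divide the two supremum bounds in the lemmas by $\Lambda(\eta)$, and sum over $\eta=2^{-j}n^{-1/6}\ge n^{-3/2}$, $j\ge0$. The total is at most

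$$C\big(\sqrt L\,n^{-1/4}+\sqrt{Lh_*}+Lh_*+Ln^{-1/2}\log^2n\big).$$

This tends to zero by (A.4), because $h_*=O(n^{-1/3})$. Markov's inequality and (5) prove (i). They also give

$$\sup_{n^{-3/2}\le h\le n^{-1/6}}\big|\,\|R(h)\|^2/\Lambda(h)-1\big|=o_P(1). \tag{8}$$

(ii) For $h\le n^{-3/2}$, the quantity $(n-1)|R_i(h)|$ is at most the number of other observations within $n^{-3/2}$ of $X_{(i)}$. Thus $E\sup_{h\le n^{-3/2}}\|R(h)\|^2\le Cn^{-3/2}$. By the Cauchy–Schwarz inequality, (5) is uniformly $O_P(n^{-3/4}\sqrt L)=o_P(n^{-1/2})$. Finally, $h_*\ge cn^{-1/2}$.

(iii) Take $\eta=n^{-1/6}$, so that $\varrho(\eta)\le Cn^{1/12}$. For all $h\ge\eta$, monotonicity and Lemma 2 give

$$n^{3/2}\|R(h)\|\ge\sum_i(n-i)R_i(h)=\sum_lQ_l(h)\ge\sum_lQ_l(\eta)=n^{5/3}\big(\tfrac14\mu_2Ef^2(X)+o_P(1)\big).$$

Since $\max_k\|e_k\|=o_P(n^{1/6})$, w.h.p. $\|R(h)\|>2\max_k\|e_k\|$ for all these $h$. Then (5) is positive. ∎

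#### A.1.1. Proof of Lemma 1

For $\eta/2\le h\le\eta$ and any integrable $g$,

$$\Big|\int_0^1K(u)g(uh)\,du\Big|\le\frac{2\|K\|_\infty}\eta\int_0^\eta|g(v)|\,dv. \tag{9}$$

By (6) and two applications of (9), it is enough to show that for $v,v'\le\eta$ the sum

$$\sum_i\sum_{j\ne i}\sum_{l\ne i}\gamma_v(X_i-X_j)\gamma_{v'}(X_i-X_l)$$

has variance at most $Cn^4\varrho(\eta)^2$. The part with $j=l$ has variance at most $C(n^2\eta+n^3\eta^2)$.

For distinct $i,j,l$, let $\omega_r$ be the largest second moment of a conditional expectation of the summand, given $r$ of its three variables. Counting pairs of triples with $r$ common indices bounds the variance of this part by $C(n^5\omega_1+n^4\omega_2+n^3\omega_3)$.

Clearly $\omega_3\le C\eta^2$. Given two variables, the conditional expectation is $O(\eta)$, and it vanishes unless they are within $2\eta$ of each other. So $\omega_2\le C\eta^3$.

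For $\omega_1$, put

$$\bar\gamma_v(x)=E\gamma_v(x-X)=\int_0^v\big(f(x+t)-f(x-t)\big)dt .$$

Then $|\bar\gamma_v|\le C\eta$, and (A.3) gives $\int\bar\gamma_v^2\,dF\le C\eta^p$. The conditional expectation given $X_i=x$ is $\bar\gamma_v(x)\bar\gamma_{v'}(x)$. Given $X_j=y$, it is $\int\gamma_v(x-y)\bar\gamma_{v'}(x)\,dF(x)$, whose square is at most $C\eta\int|\gamma_v(x-y)|\bar\gamma_{v'}^2(x)\,dF(x)$. The case of $X_l$ is symmetric. Hence $\omega_1\le C\eta^{p+2}$.

Since $2n^3\eta^2\le n^2\eta+n^4\eta^3$, the variance bound follows. ∎

#### A.1.2. Proof of Lemma 2

We use the following estimate, proved in Section A.1.3.

**Lemma 3.** *For every fixed $r\in\mathbb R^{n-1}$,*

$$E\max_{k\le N}\Big|\sum_lr_l\xi_{k,l}\Big|\le\frac Cn\big(\sqrt L\,\|r\|+L\|r\|_\infty\big).$$

Define

$$\Pi(x,v)=\frac{\#\{(i,j):X_i\le x<X_j<X_i+v\}}{n-1},\qquad r_l(v)=\Pi(X_{(l)},v)-\tfrac12nv^2f^2(X_{(l)}).$$

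Since $\int_0^1u^2K(u)\,du=\mu_2/2$,

$$Q_l(h)-\tfrac14\mu_2nh^2f^2(X_{(l)})=\int_0^1K(u)\,r_l(uh)\,du. \tag{10}$$

Condition on $X_1=x$. The pairs with $i=1$ contribute to $\Pi(x,v)$ a term with second moment at most $C(v/n+v^2)$. The other pairs contribute a term with variance at most $C(v^2+nv^3)$ and with mean

$$(n-2)\iint_{s,t>0,\ s+t<v}f(x-s)f(x+t)\,ds\,dt .$$

By (A.3) and Minkowski's inequality, the double integral is within $Cv^{1+p/2}$ of $v^2f^2(x)/2$ in $L^2(F)$. Summing over the observations, we obtain

$$E\|r(v)\|^2\le Cn\big(v/n+v^2+nv^3+n^2v^{p+2}\big)\le Cn^2\varrho(v)^2. \tag{11}$$

Together with (10), this proves the first assertion.

Cut $[0,1]$ into $\lfloor n/\log n\rfloor$ equal cells. Let $\mathcal E_n$ be the event that each cell contains at most $C\log n$ of the $F(X_i)$. For $C$ large, Chernoff's bound gives $P(\mathcal E_n)\to1$. On $\mathcal E_n$, each interval of length $v$ contains at most $C(nv+\log n)$ observations, so

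$$\|r(v)\|_\infty\le C\big(nv^2+n^{-1}\log^2n\big).$$

Apply Lemma 3 to $r(v)$ conditionally on the data, and use (11). The second assertion then follows from (7), (10) and (9). ∎

#### A.1.3. Proof of Lemma 3

Write the $n+1$ spacings of sample $k$ as $G_{k,l}=W_{k,l}/\sum_{j=0}^nW_{k,j}$, with independent standard exponential $W_{k,l}$. The denominator is independent of the spacings, so $E(W_{k,l}\mid G)=(n+1)G_{k,l}$.

Replacing $1/(n-1)$ by $1/(n+1)$ in $\xi_{k,l}$ changes the sum by at most $2\|r\|_\infty/(n+1)$. By Jensen's inequality, it remains to bound

$$\frac1{n+1}E\max_k\Big|\sum_lr_l(W_{k,l}-1)\Big| .$$

We have $Ee^{t(W_{k,l}-1)}\le e^{t^2}$ for $|t|\le1/2$. So the expected maximum is at most $t^{-1}\log(2N)+t\|r\|^2$ whenever $0<t\le1/(2\|r\|_\infty)$. Optimizing in $t$ proves the lemma. ∎

### A.2. Proof of Theorem 2

The theorem rests on two further lemmas, valid under (A.1)–(A.4).

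**Lemma 4.** *For each $\varepsilon>0$, w.h.p. the following hold for all $k\le N$.*

(a) *If $y_k\ge q(1)+\varepsilon$, then $h_k\ge n^{-3/2}$.*

(b) *If $h_k\ge n^{-3/2}$, then $y_k\ge q(1)-\varepsilon$ and $|h_k/(h_*m(y_k))-1|\le\varepsilon$.*

**Lemma 5.** *There are functions $\sigma_n$ of the data, tending to $\sigma$ in probability, such that for each $T>0$,*

$$\sup_{|t|\le T}\big|P(Z_1\le t\mid X_1,\dots,X_n)-\Phi(t/\sigma_n)\big|=O_P(n^{-1/2}),$$

*where $\Phi$ is the standard normal distribution function.*

The expected number of pairs of observations at distance at most $3n^{-3/2}$ is $O(\sqrt n)$. So w.h.p. at least two thirds of the numbers (2) exceed $3n^{-3/2}$, and $\delta^*>n^{-3/2}$.

Next, fix a bounded interval of probability greater than $0.9$. The spacings inside it sum to at most its length, so at most $n/10$ of them exceed $C/n$. Hence w.h.p. the median of (2) is at most $C/n=o(h_*)$. Since $m\ge1$, Lemma 4(b) now proves (i).

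Fix $x>1$ and a small $\varepsilon>0$, and put

$$I_-=\Big[q(1)+\varepsilon,\ Y\Big(\frac x{1+\varepsilon}\Big)\Big],\qquad I_+=\Big[q(1)-\varepsilon,\ Y\Big(\frac x{1-\varepsilon}\Big)\Big].$$

By (i) and Lemma 4, w.h.p.

$$\text{some }y_k\in I_-\ \Longrightarrow\ \check h\le xh_*\ \Longrightarrow\ \text{some }y_k\in I_+ .$$

Given the data, the $y_k$ are i.i.d. If $p>3$, then $\lambda_n\to\infty$ and $\lambda_n=O(n^{1/6})$, so Lemma 5 gives

$$P(y_1\in I_\pm\mid X_1,\dots,X_n)=\frac{|I_\pm|+o_P(1)}{\sqrt{2\pi}\,\sigma\lambda_n}.$$

Raise the complementary probabilities to the power $N$, take expectations, and let $n\to\infty$ and then $\varepsilon\to0$. This proves (ii). Passing to subsequences gives (iii) for $p>3$.

If $p=3$, then $\lambda_n$ is constant and the two conditional probabilities have limits in $]0,1[$. Thus $P(\check h\le xh_*)\to1$ exactly when $N\to\infty$. ∎

#### A.2.1. Proof of Lemma 4

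Let $\Gamma_k(x)=(D_k(xh_*)-D_k(0))/(\chi\theta h_*)$ and $I_n=[n^{-3/2}/h_*,\,n^{-1/6}/h_*]$. Lemma 3 gives $\max_k|Z_k|=O_P(\sqrt L)$. By Theorem 1, there are numbers $\varepsilon_n\to0$ such that w.h.p., for all $k$:

- $|\Gamma_k(x)-x^2(q(x)-y_k)|\le\varepsilon_nx^2q(x)$ on $I_n$;
- $|\Gamma_k|\le\varepsilon_n$ to the left of $I_n$, and $\Gamma_k>0$ to its right;
- $|Z_k|\le\varepsilon_nn^{1/6}$.

We argue deterministically on these events. If $y_k\ge q(1)+\varepsilon$, then $\Gamma_k(1)<-\varepsilon_n$ for large $n$. This gives (a).

If $h_k\ge n^{-3/2}$, then $x_k=h_k/h_*$ lies in $I_n$, and $\Gamma_k(x_k)\le0$ gives

$$(1-\varepsilon_n)q(x_k)\le y_k. \tag{12}$$

This proves the first claim of (b). For the second, take any sequence of such outcomes and indices, and write $x,y,\Gamma$ for the corresponding objects. We show that $x/m(y)\to1$. Passing to a subsequence, we may assume that $y\to y_\infty\in[q(1),\infty]$.

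If $y_\infty=q(1)$, then (12) forces $x\to1$.

If $q(1)<y_\infty<\infty$, then (12) keeps $x$ in a compact subset of $]0,\infty[$. On such sets, $\Gamma(t)$ converges uniformly to $t^2(q(t)-y_\infty)$, whose unique minimizer is $m(y_\infty)$.

If $y_\infty=\infty$, then $m=m(y)\to\infty$ and $y\sim pm^{p-2}/(2(p-2))$. It follows that

$$(mh_*)^{p-2}\le C|Z_k|/\sqrt n=o(n^{-1/3}),$$

so $m\in I_n$ for large $n$. By (12), $x/m$ is bounded. Uniformly for bounded $t$ with $mt\in I_n$,

$$m^{-p}\,\Gamma(mt)=\frac{t^p-pt^2/2}{p-2}+o(1).$$

The leading term has the unique minimizer $t=1$ on $[0,\infty[$. ∎

#### A.2.2. Proof of Lemma 5

Put $a_l=f^2(X_{(l)})$ for $1\le l\le n-1$, and $a_0=a_n=0$. Let $\bar a$ and $\sigma_n^2$ be the mean and variance of these $n+1$ bounded numbers. Then $\sigma_n\to\sigma$ in probability. In the notation of Section A.1.3,

$$Z_1=Z'+\frac{2\sqrt n\,\bar a}{n-1},\qquad Z'=\sqrt n\sum_{l=0}^n(\bar a-a_l)G_{1,l}.$$

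The event $\{Z'\le t\}$ equals $\{\sum_l(\bar a-a_l-t/\sqrt n)W_{1,l}\le0\}$. Given the data, this sum has independent terms with bounded third moments. Its mean is $-t(n+1)/\sqrt n$ and its variance is $(n+1)(\sigma_n^2+t^2/n)$. The Berry–Esseen theorem, applied on $\{\sigma_n\ge\sigma/2\}$, finishes the proof. ∎

### A.3. Proof of Corollary 1

The bias–variance decomposition, with $EH((X_1-X_2)/h)=1/2$, gives

$$nM(h)=\tfrac16+(n-1)\beta(h)-E\Big[(H\bar H)\Big(\frac{X_1-X_2}h\Big)\Big]-2\int Fb_h\,dF .$$

Since $g_h$ is odd,

$$-2\int Fb_h\,dF=E\Big[|F(X_1)-F(X_2)|\,\bar H\Big(\frac{|X_1-X_2|}h\Big)\Big].$$

This quantity is positive, nondecreasing in $h$, at most $2\sqrt{\beta(h)}$, and $O(h^2)$. Consequently $M\ge\beta$ is bounded away from zero, uniformly in $n$, on each set $[\eta,\infty]$ with $\eta>0$. Hence $h_{\rm opt}\to0$. As $h\to0$ and $n\to\infty$,

$$nM(h)=\tfrac16+(1+o(1))anh^p-(1+o(1))\psi\theta h. \tag{13}$$

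Therefore $h_{\rm opt}^{p-1}\sim\psi\theta/(pan)$, and $\operatorname{eff}(xh_{\rm opt})\to(px-x^p)/(p-1)$ locally uniformly in $x$. The same estimates show that $\operatorname{eff}(h)\to-\infty$ when $h/h_*\to\infty$. It remains to apply (1) and Theorem 2(iii). ∎

### A.4. Proof of Theorem 3

We first locate $\Delta^*$. Fix $T>0$. By the asymptotic equicontinuity of the empirical process, uniformly in $x$ and $h\le Tn^{-1/4}$,

$$F_h(x)-F_n(x)-b_h(x)=\int K(u)\big[(F_n-F)(x-uh)-(F_n-F)(x)\big]du=o_P(n^{-1/2}). \tag{14}$$

Thus $P_i(h)=i/n+b_h(X_{(i)})+o_P(n^{-1/2})$ uniformly in $i$. Also $b_h=O(h^2)$ uniformly, and $b_h=\mu_2h^2f'/2+o(h^2)$ locally uniformly.

It follows that w.h.p. only indices with $i/n$ within $O(n^{-1/2})$ of $1/4$ or $3/4$ can cross an end of $[1/4,3/4]$. For these indices, $f'(X_{(i)})$ tends uniformly to the value of $f'$ at the corresponding quartile. (If a quartile is not unique, $f'$ vanishes on the closed interval of its possible values.) Counting the crossings gives

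$$\nu_h=\mu_2d\sqrt n\,h^2+o_P(1)$$

uniformly in $h\le Tn^{-1/4}$. Hence, in probability,

$$\sqrt n\,(\Delta^*)^2\to\frac{\sigma\bar z}{\mu_2J}\in\,]0,\infty]. \tag{15}$$

For $p=4$ we have $m(y)=\sqrt{y_+}+O(1)$ and $\lambda_nh_*^2=1/(\mu_2J\sqrt n)$. By Lemma 4, uniformly in $k$,

$$n^{1/4}h_k=(1+o_P(1))\sqrt{\frac{(Z_k)_+}{\mu_2J}}+o_P(1).$$

Fix $\varepsilon>0$. By Lemma 4, Theorem 2(i) and (15), w.h.p. the retained set agrees with $\{k:0<Z_k/\sigma<\bar z\}$, except at indices where $Z_k/\sigma$ is within $\varepsilon$ of $0$ or $\bar z$, or exceeds $1/\varepsilon$.

By Lemma 5 and conditional independence, the empirical law of the $Z_k/\sigma$ converges weakly, in probability, to the standard normal law. Lemma 3, applied to one sample, gives $E|Z_1|\le C$. This supplies the uniform integrability needed for the square roots. The limit of $n^{1/4}\hat h$ follows, and (13) gives the limit of $nM(\hat h)$.

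Finally, (14) shows that $\sqrt n(F_{\hat h}-F)$ converges in law in $L^2(F)$ to $B\circ F+s^2\sigma f'/(2J)$, where $B$ is a Brownian bridge. The expected squared norm of this limit is $1/6+s^4\sigma^2/(4J)$. Fatou's lemma gives the last assertion. ∎

### A.5. Proof of Theorem 4

The distance to the nearest of many Gaussian paths is governed by small ball probabilities; compare Dereich et al. [5]. Here we need one coordinate of the nearest sample, and we obtain it from rough small ball bounds and convexity.

Now $p=4$, $q(1)=3/2$ and $Y(x)=x^2+1/(2x)$. The function $m$ is $\frac23$-Lipschitz, and $\lambda_n^2\asymp1/h_*\asymp n^{1/3}$.

Let $\varphi(u)=2\int_0^uf'(F^{-1}(t))\,dt$. This function is Lipschitz, with $\varphi\circ F=f^2$ and $\varphi(0)=\varphi(1)=0$. Its derivative has bounded variation. Put

$$w_i=\sqrt n\,\big(\varphi(i/n)-\varphi((i-1)/n)\big),\qquad z_k=\lambda_n\langle w,e_k\rangle .$$

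Then $\|w\|^2\to\int_0^1\varphi'^2=4J$. Summation by parts gives $\langle w,e_k\rangle=\sqrt n\sum_l\varphi(l/n)\xi_{k,l}$. Since $\max_l|\varphi(l/n)-f^2(X_{(l)})|=O_P(n^{-1/2})$, Lemma 3 yields

$$\max_k|z_k-y_k|=O_P\big(\lambda_n\sqrt{L/n}\big)=o_P(1).$$

So Lemma 4 holds with $z_k$ in place of $y_k$. By (15) and Theorem 2(i), w.h.p. all samples with $z_k$ in a given compact subset of $]3/2,\infty[$ are retained.

Let $e_k^\perp$ be the component of $e_k$ orthogonal to $w$, and let $A_k=\|e_k^\perp\|^2/(\chi\theta h_*)$. From (1), $\lambda_n^2\|w\|^2\chi\theta h_*\to2$. Pythagoras' theorem and Theorem 1 therefore give

$$\frac{D_k(xh_*)}{\chi\theta h_*}=A_k+x+\tfrac12(x^2-z_k)^2+o_P(1)(1+z_k^2), \tag{16}$$

uniformly in $k\le N$ and $0\le x\le T$, for each fixed $T$.

For a fixed $\varepsilon>0$, define

$$\Psi(r,z)=P\big(\|e_1^\perp\|\le r,\ |z_1-z|\le\varepsilon\big),\qquad r\ge0 .$$

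The vector $e_1$ is uniform on a simplex, and the two constraints are jointly convex in $(e_1,r,z)$. Marginals of log-concave functions are log-concave (Prékopa [11]), so $-\log\Psi$ is convex. Also $\Psi$ is continuous and nondecreasing in $r$.

**Lemma 6.** *There are $c,C>0$ with the following property. If $r=r_n\to0$ and $n^{1/6}r\to\infty$, then for large $n$:*

(a) $-\log\Psi(r,z)\le C(r^{-2}+\log n)$ *for all* $|z|\le c\lambda_n$;

(b) $-\log\Psi(r,0)\ge cr^{-2}$.

Since $\hat h_0/h_*$ is tight, it suffices to work on the event $\{\hat h_0\le Th_*\}$, for an arbitrary fixed $T\ge2$.

**(i) Case $\tau:=\lambda_n/L\to0$.** Take $\varepsilon$ small, and define

$$\mathcal A(z,l)=\inf\Big\{\frac{r^2}{\chi\theta h_*}:\ r\ge0,\ \Psi(r,z)\ge e^{-l}\Big\},\qquad\mathcal A_0=\mathcal A(0,L).$$

The function $\mathcal A$ is convex with values in $[0,\infty]$. Apply Lemma 6(a) with $r$ a large multiple of $L^{-1/2}$, which (A.4) permits. It gives $\mathcal A\le C\lambda_n^2/L$ on the rectangle $|z|\le c\lambda_n$, $|l-L|\le L/2$. Convexity along lines through $(0,L)$ then gives

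$$-C(\tau|z|+\tau^2|l-L|)\le\mathcal A(z,l)-\mathcal A_0\le C(\tau|z|+\tau^2|l-L|). \tag{17}$$

The upper bound holds on the rectangle, and the lower bound holds everywhere.

First take $l=L-1/\tau$. Then $Ne^{-l}\to\infty$. By independence and (17), for each fixed $z$, w.h.p.

$$\text{some }j\text{ satisfies }|z_j-z|\le\varepsilon\text{ and }A_j\le\mathcal A_0+o(1). \tag{18}$$

Next take $l_i=L+1/\tau+|i|$ for $i\in\mathbb Z$. The probability that some pair $(k,i)$ satisfies $|z_k-2i\varepsilon|\le\varepsilon$ and $A_k<\mathcal A(2i\varepsilon,l_i)$ is at most $N\sum_ie^{-l_i}\le Ce^{-1/\tau}$. By (17), w.h.p.

$$A_k\ge\mathcal A_0-o(1)(1+|z_k|)\qquad\text{for all }k. \tag{19}$$

Put $z(x)=\max(x^2,3/2)$. Apply (18) at finitely many of the points $3/2+2i\varepsilon$, $i\ge1$. W.h.p., for every $x\in[0,T]$ there is a retained $j$ with $|z_j-z(x)|\le3\varepsilon$ and $A_j\le\mathcal A_0+o(1)$.

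Let $k$ be any retained index minimizing $D_k(xh_*)$. Comparing $k$ with $j$ through (16) and (19), we get

$$(z_k-x^2)^2\le\big(z(x)-x^2+3\varepsilon\big)^2+o_P(1)(1+z_k^2).$$

In particular $z_k$ is bounded. Lemma 4(b) also gives $z_k\ge3/2-o_P(1)$. Hence $|z_k-z(x)|\le3\varepsilon+o_P(1)$. As $\varepsilon$ is arbitrary, Lemma 4(b) shows that

$$h_k/h_*=m(x^2)+o_P(1), \tag{20}$$

uniformly in $x\in[0,T]$ and in the choice of the minimizing index. This proves the claim about $\hat h_1$.

Since $Y(x)>x^2$, we have $m(x^2)<x$ for $x>1$, while $m(x^2)=1$ for $x\le1$. By (20), w.h.p. all iterates stay in $[0,Th_*]$. At the stopping step, both inequalities in (4) are equalities. So the sample that produced $\hat h_{\rm fp}$ also minimizes $D_k(\hat h_{\rm fp})$ among retained samples. Then (20) gives $x-m(x^2)=o_P(1)$ at $x=\hat h_{\rm fp}/h_*$. The only zero of this continuous function on $[0,T]$ is $1$, which proves (i).

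**(ii) Case $L':=L+\log n=o(\lambda_n)$.** Take $\varepsilon=Y(2T)$, and call sample $k$ *low* if $|z_k|\le\varepsilon$. By Lemma 4(b), w.h.p. every retained sample with $h_k\le Th_*$ is low.

Fix $\eta\in\,]0,1[$ and an integer $I\ge\eta^{-2}$. If $N\Psi(\infty,0)\le\eta$, there is no low sample with probability at least $1-\eta$, and nothing more is needed. Otherwise choose $r_1$ with $N\Psi(r_1,0)=\eta$.

Let $r_0=c_0/\sqrt{L'}$. For a small enough constant $c_0$, Lemma 6(b) gives $r_1\ge4r_0$ for large $n$. By Lemma 6(a), the convex function $-\log\Psi$ takes values in $[0,CL']$ on $[r_0,\infty[\,\times[-c\lambda_n,c\lambda_n]$. On $[2r_0,\infty[\,\times[-c\lambda_n/2,c\lambda_n/2]$, it is therefore Lipschitz with constant $CL'/r_0$ in $r$ and $CL'/\lambda_n$ in $z$.

Fix $t>0$ and put $r_2^2=r_1^2-t\chi\theta h_*$. Then $r_1-r_2\le Ch_*/r_0=o(r_0)$. For $1\le i\le I$,

$$|\log\Psi(r_2,3i\varepsilon)-\log\Psi(r_1,0)|\le C\big(L'^2h_*+L'/\lambda_n\big)\to0 .$$

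The $I$ windows centred at the points $3i\varepsilon$ are disjoint. So with probability at least $1-\eta-e^{-I\eta}-o(1)$, both of the following hold:

- every low sample has $\|e_k^\perp\|>r_1$;
- some retained sample $j$ has $2\varepsilon\le z_j\le(3I+1)\varepsilon$ and $\|e_j^\perp\|\le r_2$.

On this event, $A_j\le A_k-t$ for every low $k$. Choose $t$ large in terms of $T$ and $I$. Then, outside an event of vanishing probability, (16) gives $D_j(\hat h_0)<D_k(h)$ for all low $k$ and all $h\le Th_*$.

By (4), every iterate satisfies $D_{k_i}(\hat h_i)\le u_1\le D_j(\hat h_0)$. Hence $\hat h_i>Th_*$ for all $i\ge1$. Letting $\eta\to0$ and then $T\to\infty$ proves (ii). ∎

#### A.5.1. Proof of Lemma 6

We use three known facts about a Brownian bridge $B$. Here $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

First, by [4, Theorem 1.1], for large $n$ one can couple $B$ with a uniform sample so that, for $0\le x\le\sqrt n$,

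$$P\Big(\sup_{0<u\le1}\big|\sqrt n(U_{(\lceil nu\rceil)}-u)-B(u)\big|>\frac{C\log n+x}{\sqrt n}\Big)\le Ce^{-cx}.$$

Second, $r^2\log P(\|B\|_2\le r)\to-1/8$ as $r\to0$; see Anderson and Darling [2].

Third, if $v$ is absolutely continuous with $v(0)=v(1)=0$, then (see Li and Shao [8])

$$P(\|B-v\|_2\le r)\ge e^{-\|v'\|_2^2/2}\,P(\|B\|_2\le r).$$

Identify a vector $e\in\mathbb R^n$ with the function $u\mapsto\sqrt n\,e_{\lceil nu\rceil}$. This identification is an isometry. The first fact gives

$$P(\|e_1-B\|_2>r)\le Ce^{-c\sqrt n\,r}, \tag{21}$$

and by assumption $\sqrt n\,r$ is of larger order than $r^{-2}$.

On the event defining $\Psi(r,0)$, we have $\|e_1\|\le r+\varepsilon/(\lambda_n\|w\|)\le2r$. So (b) follows from (21) and the second fact.

For (a), let $g=\varphi'\mathbb 1_{[r^2,1-r^2]}$, and let $v$ be the convolution of $g$ with the uniform density on $[-r^2,r^2]$. The supremum and the total variation of $g$ are bounded uniformly in $r$. Hence $\int(g(u+t)-g(u))^2du\le C|t|$, and so

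$$v(0)=v(1)=0,\qquad\|v-\varphi'\|_2\le Cr,\qquad\|v'\|_2^2\le Cr^{-2}.$$

The function identified with $w$ consists of the cell averages of $\varphi'$, so $\|w-\varphi'\|_2\le Cn^{-1/2}$. Apply (21) and the last two facts to $\pm v$, with $r$ replaced by a small multiple of itself. This gives

$$P(\|e_1\mp w\|\le r)\ge e^{-C/r^2}.$$

On these two events, $\|e_1^\perp\|\le r$ and $\pm z_1$ lies in $\lambda_n\|w\|^2\,[\frac12,\frac32]$. Cover this interval by $O(\lambda_n)$ windows of half-width $\varepsilon$. We find points $z_+\ge c\lambda_n$ and $z_-\le-c\lambda_n$ with

$$\Psi(r,z_\pm)\ge c\lambda_n^{-1}e^{-C/r^2}.$$

By log-concavity, the same bound holds for every $z$ between $z_-$ and $z_+$. This proves (a). ∎
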